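\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\CPI}{\textsf{BPMN+CPI}}
\newcommand{\spin}{\textsf{SPIN}}
\newcommand{\EI}{\mathbb{EI}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}

\title{The Exact Complexity of Synthesis for Expected Impacts\\ in Block-Structured Acyclic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A business process with choices, random events and several resources raises a natural control problem: is there a deterministic strategy that keeps the expected consumption of every resource within a given bound? For structured acyclic processes, Chini, Sala, Simonetti and Zare showed that the problem is NP-hard and in PSPACE, and left its exact complexity open. We close this gap for block-structured acyclic processes. With probabilities written in binary, the problem is PSPACE-complete, already for two resources, unit durations and no parallelism. With probabilities written in unary and at least two resources, it is NP-complete, even with arbitrary parallelism and with durations and impacts in binary. The NP bound comes from a compression theorem: the expected impact of any strategy is attained exactly by a decision tree whose size is polynomial in the size of the process and in the largest denominator of a probability.
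\end{abstract}

\section{Introduction}\label{sec:intro}

Process models in the BPMN notation describe work that is carried out many times, such as a treatment protocol or a production line. Some branches of such a process are selected by the person in charge and others by chance, and each task uses up money, energy or labour. Over many executions, what must fit the budget is the expected consumption of each resource.

Chini, Sala, Simonetti and Zare~\cite{CSSZ} formalized this setting as \CPI\ (BPMN with choices, probabilities and impacts), with a semantics in timed Petri nets called \spin s. They asked whether a structured acyclic net has a deterministic strategy whose expected impact, a vector with $k$ components, lies below a given bound. Their main theorem states that this problem is NP-hard and in PSPACE. They leave the exact complexity open, and their synthesis procedure runs in NEXPTIME.

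The usual proofs of PSPACE-hardness do not apply here. As noted in~\cite{CSSZ}, the bound constrains an average over all plays, so it does not directly forbid a single bad play. Moreover, in a structured process the two sides of a gateway always rejoin, and the control flow then forgets which side was taken.

We show that the answer depends on the precision of the probabilities. All results concern block-structured acyclic nets (Definition~\ref{def:block}) with rational probabilities, and deterministic history-dependent strategies. Numbers are in binary unless stated otherwise.

\begin{enumerate}
\item \emph{The problem is PSPACE-complete.} Hardness holds for $k=2$, unit task durations and no parallel gateways (Theorem~\ref{thm:seq}). It also holds for $k=2$ and one parallel block, when all random gateways but one are fair coins (Theorem~\ref{thm:par}).

\item \emph{With unary probabilities and $k\ge2$, it is NP-complete} (Theorem~\ref{thm:np}). The upper bound allows any parallelism, any durations and impacts, and $k$ as part of the input. It covers, for instance, all processes whose probabilities are whole percentages. For these inputs, a winning strategy of polynomial size exists whenever any winning strategy does (Theorem~\ref{thm:compress}).

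\item \emph{The hard cases cannot be restricted much further.} For $k=1$ the problem is in P. For $k\geq2$, no parallel gateways and a fixed number of distinct probabilities, it is NP-complete (Theorem~\ref{thm:easy}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives an example and fixes the model. Section~\ref{sec:complexity} proves the lower bounds and treats the two easier cases. Section~\ref{sec:strategies} proves the compression theorem and the NP bound, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\textbf{Work} & \textbf{Model} & \textbf{Strategies} & \textbf{Result}\\ \hline
\cite{CMH,DKQR} & explicit MDP & deterministic, memoryless & NP-complete\\
\cite{McM} & explicit MDP, one constraint & deterministic, with memory & approximation schemes\\
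\cite{CSSZ} & structured acyclic net & deterministic, with memory & NP-hard, in PSPACE\\ \hline
Here & same, binary probabilities & deterministic, with memory & PSPACE-complete\\
Here & same, unary probabilities & deterministic, with memory & NP-complete\\ \hline
\end{tabular}
\caption{Deterministic strategies for two or more expected-value objectives.}
\label{tab:comparison}
\end{table}

The closest work is~\cite{CSSZ}. From it we take the model, the problem, the depth-first PSPACE algorithm and the skipping of waiting steps. Table~\ref{tab:comparison} places it among related results. For free-choice probabilistic workflow nets, Esparza, Hoffmann and Saha~\cite{EHS} showed that the expected reward does not depend on the scheduling of concurrent transitions and can be computed in polynomial time. Equation~\eqref{eq:untimed} below is an elementary fact of the same kind. In our setting timing does matter, since it determines what the controller knows when it makes a choice.

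For explicit Markov decision processes (MDPs) with several expected rewards, achievability by deterministic memoryless strategies is NP-complete~\cite{CMH,DKQR}. There the strategy is itself a short certificate, which a history-dependent strategy is not. McMahan~\cite{McM} gives approximation schemes for deterministic history-dependent policies in finite-horizon MDPs with one constraint, under mild conditions on the rewards. PSPACE-hardness is known in MDPs for other objectives: the probability of staying within a budget~\cite{HK}, conditional expectations~\cite{BKKW}, and reachability of an unbounded number of targets~\cite{RRS}. These do not reduce in an evident way to two expected sums in a structured process.

Our reductions start from subset-sum games~\cite{Tra,FJ}, which Haase and Kiefer~\cite{HK} also used for MDPs. Zero variance as a way of forcing a sum to be constant appears in the hardness proofs of Mannor and Tsitsiklis~\cite{MT}. We have no variance constraint, and must recover the second moment from the digits of an expectation. The compression theorem uses the sunflower lemma~\cite{ER} to find many disjoint sets with equal sums, an idea of Erd\H{o}s and S\'ark\"ozy~\cite{ES}. Shrinking a solution by exchanging sets with equal sums is in the spirit of Eisenbrand and Shmonin~\cite{EiSh}.

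\section{Processes with Choices, Probabilities, and Impacts}\label{sec:model}

\subsection{Motivating Example}\label{sec:example}

A piece goes through $\ell\ge1$ inspections, each with two equally likely results, and then through a test that fails with probability $1/q$. It is finally treated in an electric oven, with impact $(q,0)$, or in a gas oven, with impact $(0,q)$. The bound is $(1,q-1)$. The two components always add up to $q$, so a strategy wins exactly when it uses the electric oven with probability $1/q$.

One winning strategy uses the electric oven if and only if the test fails. For $q=2$ the controller can instead commit to an oven after the first inspection and ignore everything that follows. For $q=2^\ell+2$ it cannot. If it uses the electric oven in $A_0$ plays that pass the test and $A_1$ plays that fail it, then $(q-1)A_0+A_1=2^\ell$, which forces $A_0=0$ and $A_1=2^\ell$.

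Thus a large denominator lets one expectation dictate the behaviour in every play. Section~\ref{sec:complexity} exploits this. Section~\ref{sec:strategies} shows that with small denominators the controller only ever needs to distinguish polynomially many histories.

\subsection{Problem Formulation}\label{sec:problem}

A net has places $P$, transitions $T$, durations $D:P\to\bbN$ and impacts $I:T\to\bbN^k$. The structured acyclic \spin s of~\cite{CSSZ} are the nets of acyclic \CPI\ diagrams, and are described there by nested single-entry single-exit regions. We use the usual inductive form of this description.

\begin{definition}\label{def:block}
A \emph{block} has an entry place and an exit place. A single place is a block, and is its own entry and exit. Disjoint blocks $B_0,B_1$ can be combined in three ways.
\begin{enumerate}
\item The \emph{sequence} $B_0;B_1$ adds a transition from the exit of $B_0$ to the entry of $B_1$.
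\item The \emph{parallel block} $B_0\parallel B_1$ adds a new entry and a new exit, one transition from the new entry to both old entries, and one from both old exits to the new exit.
\item An \emph{exclusive block} adds a new entry $g$, called a \emph{gateway}, and a new exit. For $j=0,1$ it adds a transition from $g$ to the entry of $B_j$ and one from the exit of $B_j$ to the new exit. These two transitions and $B_j$ form \emph{side $j$} of $g$. The gateway is either a \emph{choice} or a \emph{nature}. A nature has a rational probability $\pi_g$ for side $0$, and $1-\pi_g$ for side $1$.
\end{enumerate}
From now on a \emph{net} is a block. It is \emph{sequential} if it contains no parallel block.
\end{definition}

A nature is \emph{fair} if $\pi_g=1/2$. We write $b$ for the number of natures. A \emph{task} is a single-place block of positive duration, whose impact is carried by its outgoing transition. In the nets we construct, all other durations and impacts are zero, so these nets come from \CPI\ diagrams.

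The semantics is that of~\cite{CSSZ}. A computation starts with one token on the entry and proceeds in steps $1,2,\dots$. A token has age $0$ when created and ages by one in each later step that does not consume it. A transition is enabled if each of its input places $p$ holds a token of age at least $D(p)$. Each step fires a maximal non-conflicting set of enabled transitions, or waits if there are none. Distinct tokens always lie in different branches of some parallel block, so the only conflicts are between the two transitions leaving a gateway. Hence every enabled transition fires, except that at a gateway exactly one of the two does. We then say that the gateway is \emph{resolved}.

A \emph{strategy} $S$ resolves the choices of each step as a function of all earlier steps. Natures are resolved independently at random. In particular, a choice cannot depend on a nature resolved in the same step. A \emph{play} $c$ of $S$ is a computation that follows $S$ until the token reaches the exit of the net. Its impact $I(c)$ is the sum of the impacts of its transitions, and its probability $p(c)$ is the product of the probabilities of its nature outcomes. The \emph{expected impact} of $S$ is $E(S)=\sum_c p(c)I(c)$.

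\begin{problem}[\cite{CSSZ}]\label{prob:main}
Given a net and a bound $\EI\in\bbN^k$, decide whether there is a \emph{winning} strategy, that is, one with $E(S)\le\EI$ in every component.
\end{problem}

\section{Computational Complexity}\label{sec:complexity}

Problem~\ref{prob:main} is in PSPACE by~\cite{CSSZ}; a short proof is also given at the end of Section~\ref{sec:trees}. We prove lower bounds for $k=2$, and they extend to larger $k$ by adding zero components. We reduce from the following problem.

\begin{problem}[Subset-sum game]\label{prob:ssg}
Given $m=2n$, natural numbers $w_{i,0},w_{i,1}$ for $1\le i\le m$, and a target $\tau$, two players select one of $w_{i,0},w_{i,1}$ for $i=1,\dots,m$ in this order. The universal player moves for odd $i$ and the existential player for even $i$. Decide whether the existential player can force the sum of the selected numbers to equal $\tau$.
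\end{problem}

Problem~\ref{prob:ssg} is PSPACE-complete~\cite[Lemma~2]{FJ}. Adding $1$ to every weight and $m$ to $\tau$, we may assume that all these numbers are positive. Let $M$ be the largest of them, including $\tau$.

Both reductions use a sequence $X_1;\dots;X_m;Z$ of exclusive blocks. The gateway of $X_i$ is a fair nature for odd $i$ and a choice for even $i$, and its side $j$ stands for $w_{i,j}$. We write $W(c)$ for the sum of the weights selected in a play $c$. The block $Z$ is a choice between two tasks, \emph{accept} and \emph{reject}.

\subsection{Sequential Nets}\label{sec:seq}

A sequential net has no state in which to store $W(c)$, so we store it in the probability of the play. Put
\[
K=(1+2M)^{2m}(1+mM)+(1+2M)^2,\qquad L=2^{n+2}K,\qquad \eta=1/L .
\]
Side $j$ of $X_i$, with $w=w_{i,j}$, is a task of impact $(L^2w,\,L^2(M-w))$ followed by a \emph{sensor}. The sensor is a nature between two tasks of zero impact. Its side $0$, the \emph{alarm}, has probability $\alpha_w(\eta)\in(0,1)$, where
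\[
\alpha_w(x)=2wx^2-2w^2x^4 .
\]
Accepting has impact $(L^5,0)$ and rejecting has impact $(0,L^5)$. All tasks have duration $1$. In every play the two components of the impact add up to $C=mML^2+L^5$. Define
\[
J^*(x)=1-2\tau x^2+\tau x^3+2\tau^2x^4,\qquad \theta=L^5J^*(\eta),\qquad \EI=(\theta+K,\;C-\theta+K).
\]
The number $\theta$ is an integer, and $0\le\theta\le L^5$ because $L>2\tau$. So $\EI\in\bbN^2$. The instance is computable in polynomial time.

Fix a strategy $S$. For a play $c$, let $p_c(x)$ be its probability with $\eta$ replaced by an indeterminate $x$. Let
\[
J_S(x)=\sum_{c\text{ accepts}}p_c(x)\;+\;x^3\sum_{c}p_c(x)\,W(c),
\]
where both sums range over plays of $S$. The first component of $E(S)$ is $L^5J_S(\eta)$.

\begin{lemma}\label{lem:digits}
$S$ is winning if and only if $J_S\equiv J^*\pmod{x^5}$.
\end{lemma}

\begin{proof}
Let $F=J_S-J^*$. Since the components of $E(S)$ add up to $C$, the strategy wins if and only if $|F(\eta)|\le K\eta^5$.

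The coefficients of $F$ lie in $2^{-n}\bbZ$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients, which is a submultiplicative norm. The norms of the two probabilities at a fair nature add up to $1$. At a sensor they add up to $\|\alpha_w\|+\|1-\alpha_w\|=(1+2w)^2$. Every play meets $m$ sensors, so induction on the tree of plays gives $\sum_c\|p_c\|\le(1+2M)^{2m}$. Since $W(c)\le mM$ and $\|J^*\|\le(1+2M)^2$, we get $\|F\|\le K$.

If $x^5$ divides $F$, then $|F(\eta)|\le K\eta^5$. Otherwise the lowest term of $F$ has degree $d\le4$, and
\[
|F(\eta)|\ge\eta^d(2^{-n}-K\eta)=3K\eta^{d+1}>K\eta^5. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:seq}
The net has a winning strategy if and only if the existential player wins the game.
\end{lemma}

\begin{proof}
Call a play \emph{quiet} if it has no alarm. A strategy has exactly $2^n$ quiet plays, one for each sequence of outcomes of the fair natures. We have
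\[
(1-\alpha_w(x))(1-\alpha_{w'}(x))\equiv1-\alpha_{w+w'}(x)\pmod{x^6},
\]
and therefore every quiet play satisfies
\begin{equation}\label{eq:quiet}
p_c(x)\equiv2^{-n}\bigl(1-2W(c)x^2+2W(c)^2x^4\bigr)\pmod{x^6}.
\end{equation}
For any play with $j$ alarms, $p_c$ contains only even powers of $x$, and its lowest term is a positive multiple of $x^{2j}$.

Suppose the existential player wins. Let $S$ follow a winning strategy of the game in the blocks $X_i$, whatever the sensors do, and accept exactly the quiet plays. Then $W(c)=\tau$ in all plays. By~\eqref{eq:quiet} and $\sum_cp_c=1$, we get $J_S\equiv J^*\pmod{x^5}$. So $S$ is winning.

Conversely, let $S$ be winning. Let $\mu_1$ and $\mu_2$ be the averages of $W(c)$ and $W(c)^2$ over its $2^n$ quiet plays. By Lemma~\ref{lem:digits} we can compare the coefficients of $J_S$ and $J^*$.
\begin{itemize}
\item The coefficient of $x^0$ is the fraction of quiet plays that accept. It equals $1$, so they all accept.
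\item The coefficient of $x^3$ is $\mu_1$. Hence $\mu_1=\tau$.
\item The coefficient of $x^2$ is $-2\mu_1$ plus a positive term for each accepting play with one alarm. It equals $-2\tau$, so there is no such play.
\item The coefficient of $x^4$ is therefore $2\mu_2$ plus a positive term for each accepting play with two alarms. It equals $2\tau^2$, so $\mu_2\le\tau^2$.
\end{itemize}
The average of $(W(c)-\tau)^2$ over the quiet plays is thus $\mu_2-\tau^2\le0$. So $W(c)=\tau$ in every quiet play. The existential player wins by answering as $S$ does when no alarm has occurred.
\end{proof}

This settles the question left open in~\cite{CSSZ}.

\begin{theorem}\label{thm:seq}
Problem~\ref{prob:main} is PSPACE-complete. It remains so for sequential nets with $k=2$ in which every task has duration $1$.
\end{theorem}

\subsection{A Single Biased Nature}\label{sec:par}

The previous reduction uses many different probabilities. With one parallel block we can store $W(c)$ in the elapsed time, and one biased nature is then enough.

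Let $a/q\in(0,1)$ be any fraction in lowest terms with $q>2^{n+1}$, for instance $1/2^{n+2}$. Put $R=2^nq(mM+1)$. The net is
\[
(X_1;\dots;X_m;Z)\parallel(V;Y).
\]
Side $j$ of $X_i$, with $w=w_{i,j}$, is a task of duration $w$ and impact $(w,M-w)$. Accepting has impact $(R,0)$ and rejecting has impact $(0,R)$. The task $V$ has duration $\tau+3m-2$ and zero impact. The block $Y$ is a nature between two tasks of zero impact, and its side $0$, the alarm, has probability $a/q$. The tasks in $Y$ and $Z$ have duration $1$. The bound is
\[
\EI=(\theta,\;mM+R-\theta)\in\bbN^2,\qquad\text{where }\theta=\tau+Ra/q .
\]
The components of the impact always add up to $mM+R$. So a strategy wins if and only if the first component of its expected impact is exactly $\theta$.

The gateway of $X_1$ is resolved in step $2$, and crossing $X_i$ with weight $w$ takes $w+3$ steps. Hence $Z$ is resolved in step $W(c)+3m+2$, while $Y$ is resolved in step $\tau+3m+1$. Consequently,
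\begin{equation}\label{eq:timing}
Z\text{ is resolved strictly after }Y\quad\Longleftrightarrow\quad W(c)\ge\tau .
\end{equation}

\begin{lemma}\label{lem:par}
This net has a winning strategy if and only if the existential player wins the game.
\end{lemma}

\begin{proof}
If the existential player wins, follow a winning strategy of the game in the blocks $X_i$. Then $W(c)=\tau$ in all plays, so by~\eqref{eq:timing} we can accept exactly when the alarm has occurred. The first component of the expected impact is $\theta$.

Conversely, let $S$ be winning. It has $2^n$ plays without the alarm and $2^n$ plays with it. Let $A_0$ and $A_1$ be the numbers of accepting plays of these two kinds, and let $\overline W$ be the expectation of $W$. Then
\[
\overline W+(mM+1)\bigl(A_0(q-a)+A_1a\bigr)=\theta=\tau+(mM+1)2^na .
\]
Both $\overline W$ and $\tau$ lie in $[0,mM]$. It follows that $\overline W=\tau$ and $A_0(q-a)=(2^n-A_1)a$.

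Suppose $A_0>0$. Since $a$ and $q-a$ are coprime, $a$ divides $A_0$ and $q-a$ divides the positive number $2^n-A_1$. Then $q\le2^{n+1}$, a contradiction. Hence $A_0=0$ and $A_1=2^n$.

Fix the outcomes of the fair natures. The two plays with these outcomes make the same choices up to and including the step in which $Y$ is resolved. They differ at $Z$, so in both of them $Z$ is resolved after $Y$. By~\eqref{eq:timing}, $W(c)\ge\tau$ in every play. All plays have positive probability and $\overline W=\tau$, so $W(c)=\tau$ in every play. The existential player wins by answering as $S$ does in the plays without the alarm.
\end{proof}

\begin{theorem}\label{thm:par}
Problem~\ref{prob:main} is PSPACE-complete for nets with $k=2$, one parallel block and binary durations, in which all natures but one are fair.
\end{theorem}

\subsection{Two Easier Cases}\label{sec:easy}

We first recall why $k=2$ gives NP-hardness even for sequential nets without natures (cf.~\cite{CMH,CSSZ}). Given an instance $w_1,\dots,w_m$ of Partition with sum $w$, take a sequence of choices between impacts $(2w_i,0)$ and $(0,2w_i)$, with bound $(w,w)$. The winning strategies are exactly the partitions into two parts of equal sum.

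\paragraph{One resource.} For $k=1$, standard backward induction applies. Let $\opt(B)=0$ for a single place. For a sequence or a parallel block, let $\opt(B)$ be $\opt(B_0)+\opt(B_1)$ plus the impacts of the new transitions. For an exclusive block, let $o_j$ be $\opt(B_j)$ plus the impacts of the two new transitions of side $j$. Put $\opt(B)=\min(o_0,o_1)$ for a choice and $\opt(B)=\pi_go_0+(1-\pi_g)o_1$ for a nature.

Suppose a strategy enters $B$ with probability $y$. Both parts of a sequence or parallel block are then entered with probability $y$. The sides of a nature are entered with probabilities $\pi_gy$ and $(1-\pi_g)y$, and those of a choice with probabilities that add up to $y$. By induction, the expected impact collected in $B$ is at least $y\cdot\opt(B)$. Always choosing a side with the smaller $o_j$ gives equality. So the least expected impact is computable in polynomial time.

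\paragraph{Few distinct probabilities.} Let the net be sequential, and let $\lambda_1,\dots,\lambda_r$ be the distinct values among the numbers $\pi_g$ and $1-\pi_g$. There is only one token, so computations correspond to paths from the entry $p_0$. Let $e_t\in\bbN^r$ be the $i$-th unit vector if $t$ leaves a nature with probability $\lambda_i$, and $0$ if $t$ does not leave a nature. The \emph{type} of a path is the sum $e\in\{0,\dots,b\}^r$ of the vectors $e_t$ along it. Its probability is $\lambda^e=\prod_i\lambda_i^{e_i}$.

Given a strategy, let $z(p,e)$ count the paths of type $e$ from $p_0$ to the place $p$ that follow the strategy. For a transition $t$ leaving $p$, let $z(t,e)$ count those that can continue with $t$. These numbers are at most $2^b$. Reading terms with a type out of range as $0$, they satisfy
\begin{align*}
z(p_0,0)&=1,\quad z(p_0,e)=0 &&\text{for }e\ne0,\\
z(p,e)&=\textstyle\sum_{t\text{ enters }p}z(t,e-e_t)&&\text{for }p\ne p_0,\\
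z(p,e)&=z(t,e)&&\text{for a nature $p$ and each $t$ leaving it},\\
z(p,e)&=\textstyle\sum_{t\text{ leaves }p}z(t,e)&&\text{for every other $p$ except the exit}.
\end{align*}
The expected impact is $\sum_{t,e}z(t,e)\lambda^{e+e_t}I(t)$.

Conversely, every solution in natural numbers comes from a strategy. Treat the places in topological order. By induction, exactly $z(p,e)$ paths of type $e$ reach $p$. If $p$ is a choice, send $z(t,e)$ of them along each outgoing transition $t$. For fixed $r$, the table $z$ is therefore a certificate that has polynomial size and can be checked in polynomial time. We have proved the following.

\begin{theorem}\label{thm:easy}
For $k=1$, Problem~\ref{prob:main} is in P. For $k\ge2$ and each fixed $r$, it is NP-complete on sequential nets with at most $r$ distinct probabilities.
\end{theorem}

\section{Synthesizing Strategies}\label{sec:strategies}

We return to arbitrary nets and arbitrary $k$. Write $\pi_g=a_g/q_g$ with integers $0\le a_g\le q_g$ and $q_g\ge2$, not necessarily coprime. Let $H$ be the largest component of $\sum_{t\in T}I(t)$, or $1$ if this vector is zero. Put
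\[
\Delta=\prod_{g\text{ nature}}q_g,\qquad s=\bigl\lceil k\log_2(2H\Delta+1)\bigr\rceil .
\]
The number $s$ is polynomial in the binary size of the net.

\subsection{Plan Trees}\label{sec:trees}

A \emph{plan} $\sigma$ selects a side of every choice. A \emph{scenario} $\omega$ selects a side of every nature, and has the product probability $\Pr(\omega)$. A play resolves each gateway at most once. We may therefore draw $\omega$ in advance and reveal $\omega(g)$ when $g$ is resolved.

The \emph{guard} of a transition $t$ is the set of pairs $(g,j)$ such that $t$ lies on side $j$ of the gateway $g$. Let $I(\sigma,\omega)$ be the total impact of the transitions whose guards are satisfied by $\sigma$ and $\omega$. A sequence or parallel block that is entered runs both of its parts, and an exclusive block runs exactly the selected side. By induction on blocks,
\begin{equation}\label{eq:untimed}
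I(c)=I(\sigma,\omega)\quad\text{for every play $c$ that resolves its gateways according to $\sigma$ and $\omega$.}
\end{equation}
So once the controller commits to a plan, durations no longer matter.

Fix an order on the natures. Consider a finite rooted tree in which every inner node $v$ has two children $v0,v1$, and every node $v$ is labelled by a plan $\sigma_v$. It defines a strategy that keeps a pointer, initially at the root. In each step, choices are resolved by the plan at the pointer. The pointer then moves down according to the outcomes of the natures resolved in that step, one at a time in the fixed order. Once it reaches a leaf, it stays there.

The path to a node $v$ determines all steps before the one in which the pointer arrives at $v$, and also the choices of that step. We call the choices resolved up to and including that step the \emph{past choices} of $v$. The root has none.

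\begin{definition}\label{def:tree}
Such a tree is a \emph{plan tree} if every node is reached in some scenario (possibly of probability zero), and every $\sigma_v$ agrees with the past choices of $v$.
\end{definition}

In a plan tree, each inner node $v$ branches on a well-defined nature $g_v$. No nature occurs twice on a path, so a path has at most $b$ inner nodes. Let $\Omega_v$ be the set of scenarios in which $v$ is reached. It consists of the scenarios that agree with the outcomes on the path to $v$. For any plan $\sigma$ put
\[
\val(v,\sigma)=\sum_{\omega\in\Omega_v}\Pr(\omega)\,I(\sigma,\omega).
\]
Each component of this vector is a multiple of $1/\Delta$ in $[0,H\Pr(\Omega_v)]$.

\begin{lemma}\label{lem:trees}
Every strategy has the same plays as some plan tree. The expected impact of a plan tree is $\sum_{v\text{ leaf}}\val(v,\sigma_v)$. In time polynomial in the sizes of the net and of a labelled tree, one can check that it is a plan tree and compute this sum.
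\end{lemma}

\begin{proof}
Given a strategy, build the tree from the root. While the pointer stays at a node $v$, the computation is deterministic and resolves each choice at most once. Let $\sigma_v$ agree with the decisions of the strategy in this stretch and with the past choices of $v$. Give $v$ two children if another nature outcome remains to be read, and make it a leaf otherwise. The result is a plan tree with the same plays.

The sets $\Omega_v$ of the leaves partition the scenarios. For a leaf $v$ and $\omega\in\Omega_v$, the whole play agrees with $\sigma_v$. So~\eqref{eq:untimed} gives the formula.

Definition~\ref{def:tree} is checked by simulating the net along each path. At most $|T|$ steps fire a transition, and each run of waiting steps can be skipped by binary arithmetic on the ages, as in~\cite{CSSZ}. Finally,
\[
\val(v,\sigma)=\sum_{t\in T}I(t)\,\Pr\bigl[\omega\in\Omega_v\text{ and }(\sigma,\omega)\text{ satisfies the guard of }t\bigr],
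\]
and each probability on the right is zero or a product of at most $b$ factors $\pi_g$ or $1-\pi_g$.
\end{proof}

The lemma also yields the PSPACE bound of~\cite{CSSZ}. Guess a plan tree depth first, storing only the current path and the sum over the leaves seen so far, and apply Savitch's theorem.

\subsection{From Arbitrary Strategies to Small Plan Trees}\label{sec:compress}

A \emph{cherry} is an inner node whose two children are leaves. To \emph{cut} a cherry $v$ to a plan $\sigma$ is to delete its children and label it by $\sigma$. The result is a plan tree provided $\sigma$ agrees with the past choices of $v$. Block structure implies that the contribution of a cherry is a weighted average of the contributions of two cuts.

\begin{lemma}\label{lem:cherry}
Let $v$ be a cherry and $g=g_v$. There are plans $\sigma^0_v,\sigma^1_v$ that agree with the past choices of $v$ and satisfy
\[
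\val(v0,\sigma_{v0})+\val(v1,\sigma_{v1})=\pi_g\,\val(v,\sigma^0_v)+(1-\pi_g)\,\val(v,\sigma^1_v).
\]
\end{lemma}

\begin{proof}
For $j=0,1$, let $\sigma^j_v$ agree with $\sigma_{v0}$ on side $0$ of $g$, with $\sigma_{v1}$ on side $1$ of $g$, and with $\sigma_{vj}$ elsewhere. Choices on the sides of $g$ are resolved later than $g$, so both plans agree with the past choices of $v$.

The plans $\sigma^j_v$ and $\sigma_{vj}$ differ only on side $1-j$ of $g$. Any guard that mentions a choice on that side contains $(g,1-j)$, and so fails on $\Omega_{vj}$. Hence $\val(vj,\sigma_{vj})=\val(vj,\sigma^j_v)$.

Let $f(\omega)=I(\sigma^0_v,\omega)-I(\sigma^1_v,\omega)$. We claim that $f$ does not depend on $\omega(g)$. A guard that mentions $g$ involves only $g$, gateways on the sides of $g$, and gateways whose blocks enclose $g$. The two plans agree on the sides of $g$ by construction. They also agree on the enclosing choices, because these were resolved before $g$ and are past choices of both children. So the transitions whose guards mention $g$ cancel in $f$, which proves the claim.

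The set $\Omega_v$ puts no condition on $\omega(g)$. By independence,
\begin{align*}
\val(v0,\sigma^0_v)+\val(v1,\sigma^1_v)
&=\val(v,\sigma^1_v)+\sum_{\omega\in\Omega_v,\ \omega(g)=0}\Pr(\omega)f(\omega)\\
&=\val(v,\sigma^1_v)+\pi_g\bigl(\val(v,\sigma^0_v)-\val(v,\sigma^1_v)\bigr).\qedhere
\end{align*}
\end{proof}

Put $\delta_v=\val(v,\sigma^0_v)-\val(v,\sigma^1_v)$. By Lemmas~\ref{lem:trees} and~\ref{lem:cherry}, cutting $v$ to $\sigma^0_v$ adds $(1-\pi_g)\delta_v$ to the expected impact, and cutting it to $\sigma^1_v$ adds $-\pi_g\delta_v$. We look for a set of cuts whose effects cancel exactly.

The tool is the sunflower lemma of Erd\H{o}s and Rado~\cite{ER}: \emph{any family of more than $s!\,(q-1)^s$ distinct sets of size $s$ contains $q$ sets whose pairwise intersections are all equal.}

\begin{lemma}\label{lem:exchange}
If a plan tree has at least $2q_gs^2$ cherries that branch on the same nature $g$, then there is a plan tree with fewer nodes and the same expected impact.
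\end{lemma}

\begin{proof}
Write $a=a_g$ and $q=q_g$. For a set $U$ of these cherries, let $\delta(U)=\sum_{v\in U}\delta_v$. The sets $\Omega_v$ of distinct cherries are disjoint, so every component of $\delta(U)$ is a multiple of $1/\Delta$ in $[-H,H]$. Thus $\delta(U)$ takes at most $(2H\Delta+1)^k\le2^s$ values.

There are at least $\binom{2qs^2}{s}\ge(2qs)^s$ sets $U$ of size $s$. At least $(qs)^s>s!\,(q-1)^s$ of them have the same value $\delta(U)$. By the sunflower lemma, $q$ of these sets have a common pairwise intersection. Removing it leaves pairwise disjoint nonempty sets $U_1,\dots,U_q$ with $\delta(U_1)=\dots=\delta(U_q)$. Call this vector $d$.

Cut each $v\in U_i$ to $\sigma^0_v$ if $i\le a$, and to $\sigma^1_v$ if $i>a$. The cuts take place in disjoint subtrees, so the result is a smaller plan tree. Its expected impact differs from the original one by
\[
a\Bigl(1-\frac aq\Bigr)d-(q-a)\,\frac aq\,d=0. \qedhere
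\]
\end{proof}

Now let $S$ be any strategy. By Lemma~\ref{lem:trees}, some plan tree has expected impact $E(S)$. Take one with the fewest nodes. By Lemma~\ref{lem:exchange} it has at most $2s^2\sum_gq_g$ cherries. Every inner node lies on the path from the root to a cherry, and such a path has at most $b$ inner nodes. This proves the compression theorem.

\begin{theorem}\label{thm:compress}
For every net and every strategy $S$, there is a plan tree with expected impact exactly $E(S)$ and at most $2bs^2\sum_{g\text{ nature}}q_g$ inner nodes.
\end{theorem}

For plan trees, the dependence on the denominators is optimal up to logarithmic factors. In the example of Section~\ref{sec:example} with $q=2^\ell+2$, a winning tree must read the result of the test after every sequence of inspections. It therefore has $2^{\ell+1}-1=2q-5$ inner nodes, while Theorem~\ref{thm:compress} gives $O(q\log^3q)$.

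If the denominators are written in unary, the tree of Theorem~\ref{thm:compress} has polynomial size. By Lemma~\ref{lem:trees} it can be guessed and checked in polynomial time, and so it can be found bit by bit with an NP oracle. The NP-hardness in Section~\ref{sec:easy} uses no probabilities at all. We obtain the second main result.

\begin{theorem}\label{thm:np}
Let the denominators of the probabilities be written in unary, and let impacts, durations and the bound be written in binary. Then Problem~\ref{prob:main} is in NP, with $k$ part of the input, and it is NP-complete for every $k\ge2$. If a winning strategy exists, a winning plan tree of polynomial size can be computed in polynomial time with an NP oracle.
\end{theorem}

Large denominators can be removed at the price of a small additive error. Given $0<\varepsilon<1$, round each $\pi_g$ to a nearest multiple of $1/Q$, where $Q=\max(2,\lceil b/\varepsilon\rceil)$. This moves the distribution of scenarios by at most $b/(2Q)\le\varepsilon/2$ in total variation. The impact of a fixed strategy is a function of the scenario with values in $[0,H]^k$, so each component of its expectation changes by at most $\varepsilon H/2$. The two nets have the same strategies and the same plan trees. Applying Theorem~\ref{thm:compress} in the rounded net and returning to the original one gives the following.

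\begin{corollary}\label{cor:approx}
For every net with binary probabilities, every strategy $S$ and every $0<\varepsilon<1$, there is a plan tree, of size polynomial in the size of the net and in $1/\varepsilon$, whose expected impact is within $\varepsilon H$ of $E(S)$ in each component.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For block-structured acyclic processes with at least two resources, both ends of the gap left in~\cite{CSSZ} are attained. Strategy existence is PSPACE-complete when probabilities are written in binary, and NP-complete when they are written in unary. In the unary case, concurrency, long durations and many resources do not prevent winning strategies from having short exact descriptions.

Two questions remain. The reduction of Theorem~\ref{thm:par} uses binary durations, and we do not know whether a single biased nature suffices when durations are unary. Loops are covered only through the finite unravelling of~\cite{CSSZ}, with all bounds measured in the unravelled net, and it would be interesting to know whether strategies can be compressed without unravelling.

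\end{document}
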